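# FedSAGD Revisited: A Short Proof of Convergence and a Corrected Stability Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSAGD is a federated learning (FL) algorithm that adds global momentum and a hybrid proximal term to each local step. Its non-convex convergence theorem was derived from eleven lemmas and a long closing estimate. We give a self-contained proof built on three inequalities in a single norm, the root mean square over rounds, active clients and randomness. Under the original learning-rate conditions it yields the rate $\mathcal O\big((LD_0+\sigma_l^2+\frac{m-s}{m-1}K\sigma_g^2)/\sqrt{sKT}+\sigma_g^2/T\big)$. This implies the original bound in every parameter regime where that bound is true. In the remaining regime, near full participation, we give a counterexample. We also prove the stability bound of FedSAGD with its original constant under a learning-rate condition, and show that it is false without such a condition.

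## 1 Introduction

FedSAGD was introduced in *FedSAGD: Federated Learning with Stable and Accelerated Client Gradient Descent*. We call that paper the source and cite its statements with the prefix S. It gives two guarantees: a stability bound (Theorem S3.7) and a convergence rate under partial participation (Theorem S4.1). The convergence rate requires most of the work and is our main subject.

The difficulty is a circular dependence. Client drift depends on the momentum, the momentum depends on past local gradients, and those gradients are evaluated at drifted points. The source follows this circle with squared norms. Each squared sum calls for Young's or Jensen's inequality, each recursion has to be unrolled, and client sampling requires a further bound on every client's accumulated gradient.

We average over time first and take square roots. The momentum and the drift then each satisfy a linear inequality, obtained from the triangle inequality. We also measure the sampling error at the broadcast model, where the heterogeneity assumption bounds it directly.

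### 1.1 Main Contributions

- We give a short proof of convergence with explicit constants (Theorem 4.1). It uses no result of the source. The resulting rate omits the source's terms $K\sigma_l^2/T$ and $\Psi_l$.
- We determine when the bound printed in Theorem S4.1 is valid (Remark 4.3). We recover it for all admissible $T$ if $s\le(1-1/K)m$, and for all large $T$ if $s<m$. Wherever our result does not imply it, it is false.
- We prove the stability bound up to a factor depending only on $\beta$, and exactly as printed for small learning rates (Theorem 3.5). This argument repairs the original and is about as long.

## 2 Related Work

**Federated optimization.** Karimireddy et al. (2020) and Yang et al. (2021) analyze FedAvg with two learning rates and partial participation. Wang et al. (2026) treat a more general noise model using virtual trajectories for inactive clients. Xu et al. (2021) analyze client-level momentum assuming bounded gradients, and Cheng et al. (2024) remove that assumption under full participation. Sun et al. (2024) treat a general server momentum that does not enter the local steps. These results do not cover FedSAGD, and we know of no proof for it other than the source's.

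**Proof techniques.** The auxiliary sequence is a standard device for momentum (Ghadimi et al., 2015; Yu et al., 2019), and we use the same one as the source. Bounding the drift in terms of itself is also standard (e.g., Wang et al., 2020). Isolating the sampling error at the broadcast model appears, for example, in Liu (2026). Closing a loop of inequalities between norms of whole sequences is the small-gain method of Zames (1966), which Nedić et al. (2017) applied to distributed optimization. Our contribution is to combine these ideas in a norm that makes the intermediate lemmas unnecessary.

**Stability and lower bounds.** Hardt et al. (2016) relate weight decay to stability. Studying momentum through a characteristic polynomial goes back to Polyak (1964). Our example for the convergence bound adapts the known fact that local steps shift the fixed point on heterogeneous quadratics (Charles & Konečný, 2021; Glasgow et al., 2022).

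## 3 Problem Formulation

### 3.1 Preliminaries

There are $m\ge2$ clients with losses $F_i$, and $f=\frac1m\sum_iF_i$. Fix learning rates $\eta,\eta_l>0$ and parameters $\beta\in[0,1)$ and $\lambda,\mu\ge0$. FedSAGD starts from $x_0$ and $v_0=0$. In round $t<T$, each client in a set $\mathcal S_t$ of size $s$ sets $x^i_{t,0}=x_t$ and takes $K$ steps

$$x^i_{t,k+1}=x^i_{t,k}-\eta_l\big(g^i_{t,k}+\beta v_t+(\lambda+\mu)x^i_{t,k}-\lambda x_t\big).\tag{1}$$

The server forms $\Delta x_t=\frac1s\sum_{i\in\mathcal S_t}(x^i_{t,K}-x_t)$ and sets

$$x_{t+1}=x_t+\eta\Delta x_t,\qquad(1+\beta)v_{t+1}=\beta v_t-\frac{\Delta x_t}{K\eta_l}.\tag{2}$$

In the convergence results, $\mathcal S_t$ is uniform and independent of the past. Write $\hat F_i=F_i+\frac\mu2\|\cdot\|^2$, $\hat f=f+\frac\mu2\|\cdot\|^2$ and $\rho=\frac{m-s}{m-1}$.

**Assumption 3.1** (Smoothness). *Each $\nabla\hat F_i$ is $L$-Lipschitz.*

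**Assumption 3.2** (Noise). *Given all earlier randomness, including $\mathcal S_t$, the errors $\xi^i_{t,k}=g^i_{t,k}-\nabla F_i(x^i_{t,k})$ are independent across clients, with mean zero and second moment at most $\sigma_l^2$.*

**Assumption 3.3** (Heterogeneity). *The vectors $h^i_t=\nabla F_i(x_t)-\nabla f(x_t)$ satisfy $\mathbb E\|h^i_t\|^2\le\sigma_g^2$ for every client and round.*

**Assumption 3.4** (Lipschitz losses, for stability only). *Each $F_i$ is $Z$-Lipschitz.*

These are the assumptions as the source's proofs use them. In particular, its Appendix D.2 takes $L$ to be a smoothness constant of $\hat F_i$. Adding $\mu$ to a smoothness constant of $F_i$ always gives one.

For a damping parameter $\nu$, define

$$q=1-\eta_l\nu,\qquad\alpha=\sum_{k<K}q^k,\qquad b=\frac{\alpha\beta}K,\qquad\gamma=\frac{\eta\eta_l\alpha}{1-b}.\tag{3}$$

We take **$\nu=\lambda+\mu$ for stability** and **$\nu=\lambda$ for convergence**. We assume $q\ge0$, as the source does implicitly. Thus $1\le\alpha\le K$ and $b\le\beta$.

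### 3.2 Stability Bounds Analysis

Let $\mu>0$ and, as in the proof of Theorem S3.7, let $\eta=1$. The source's constants are

$$\Gamma=\frac{\mu}{\lambda+\mu}(1-q^K)=\mu\eta_l\alpha,\qquad\Theta=(\sigma_l^2+2\sigma_g^2+2Z^2)^{1/2}.$$

**Theorem 3.5.** *Under Assumptions 3.2 and 3.4, any two runs from the same $x_0$, with arbitrary client sets, satisfy*

$$\mathbb E|F_i(x_T)-F_i(x'_T)|\le Z\,\mathbb E\|x_T-x'_T\|\le C\,\frac{1-(1-\Gamma)^T}{\Gamma}\,\frac{2+2\beta}{\lambda+\mu}\,\Theta Z\tag{4}$$

*with $C=16/(1-\beta)^2$. If $(\lambda+\mu)\gamma\le\frac14$, then (4) holds with $C=1$.*

The proof is in Appendix A. Theorem S3.7 asserts $C=1$ with no condition on $\gamma$, which Proposition 5.1 refutes. The original proof uses $\mathbb E\|v_t-v'_t\|\le2\Theta$, and this overlooks that $v_t$ feeds back into itself through the local steps.

## 4 Methodology

### 4.1 FedSAGD as a Server Recursion

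**Local steps.** Put $u_t=\beta v_t$. For either value of $\nu$, update (1) reads

$$x^i_{t,k+1}-x_t=q(x^i_{t,k}-x_t)-\eta_l(d^i_{t,k}+u_t).$$

Here $d^i_{t,k}=g^i_{t,k}+\mu x^i_{t,k}$ if $\nu=\lambda$, and $d^i_{t,k}=g^i_{t,k}+\mu x_t$ if $\nu=\lambda+\mu$. Therefore

$$x^i_{t,k}-x_t=-\eta_l\sum_{j<k}q^{k-1-j}(d^i_{t,j}+u_t).\tag{5}$$

**Server step.** A bar denotes the convex combination $\bar y_t=\frac1{s\alpha}\sum_{i\in\mathcal S_t}\sum_{k<K}q^{K-1-k}y^i_{t,k}$. By (5), $\Delta x_t=-\eta_l\alpha(\bar d_t+u_t)$, so (2) gives

$$x_{t+1}=x_t-(1-b)\gamma(\bar d_t+u_t),\qquad(1+\beta)u_{t+1}=(\beta+b)u_t+b\bar d_t.\tag{6}$$

Subtracting $\gamma$ times the second equation from the first shows that

$$z_t:=x_t-\gamma(1+\beta)u_t\quad\text{satisfies}\quad z_{t+1}=z_t-\gamma\bar d_t.\tag{7}$$

For $\nu=\lambda$ this is the source's auxiliary sequence, since it has the same starting point and increments.

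### 4.2 Convergence Analysis

Let $\nu=\lambda$, and set

$$G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla\hat f(x_t)\|^2,\qquad D_0=\mathbb E[\hat f(z_0)-\hat f(z_T)]\le\hat f(x_0)-\inf\hat f.$$

**Proof sketch.** Split $\bar d_t$ into a centered noise and a remainder $p_t$. In the root-mean-square norm, (6) bounds the momentum in terms of $p$, and (5) bounds the drift in terms of $p$. The descent inequality for (7) then bounds $p$ itself. Appendix B gives the complete argument.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, and suppose*

$$\epsilon:=L\eta_l\alpha\le\frac1{16},\qquad L\gamma\le\frac12,\qquad\theta:=\frac b{1-b}\max\{L\gamma,\epsilon\}\le\frac16.\tag{8}$$

*Put $\sigma^2=\frac{\sigma_l^2}{s\alpha}+\frac{\rho\sigma_g^2}s$, $\ \tau=\sigma_g+\frac{\sigma_l}{\sqrt\alpha}$ and $N=(\sqrt{L\gamma}+\theta)\sigma+\epsilon\tau$. Then*

$$G^2\le\frac{48D_0}{\gamma T}+3100N^2.$$

**Learning-rate conditions.** In our notation, Theorem S4.1 assumes $\eta_l\le\frac1{16KL}$ and

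$$\eta\eta_l\le\frac{m(s-1)}{s(m-1)}\min\left\{\frac{(1-b)^2\sqrt K}{4\alpha\beta L\sqrt{3\alpha}},\ \frac{(1-b)\eta}{6\beta L\sqrt{2\alpha}},\ \frac{1-b}{2\alpha L}\right\}.$$

The bound on $\eta_l$ gives $\epsilon\le\frac1{16}$. The prefactor is at most $1$, so the third entry gives $L\gamma\le\frac12$. Since $b\le\beta\sqrt{\alpha/K}$, the first entry gives $\frac b{1-b}L\gamma\le\frac1{4\sqrt3}<\frac16$. If $\eta\ge1$, then $\epsilon\le L\gamma$ and (8) follows. If $\eta<1$, the remaining inequality $\frac b{1-b}\epsilon\le\frac16$ follows from the condition $\eta_l\le\frac{1-b}{6\alpha\beta L}$, which the source imposes in proving its Lemma D.11.

The source obtains its rate under the scaling

$$\eta\asymp\sqrt{sK},\qquad\eta_l\asymp\frac1{LK\sqrt T},\qquad\alpha\asymp K;\tag{9}$$

see Remark S4.2 and the end of its Appendix D. The last relation holds, for example, when $K\eta_l\lambda\le1$, since then $\alpha\ge K/2$. Below, each term inside $\mathcal O(\cdot)$ carries a positive constant depending only on $\beta$ and the constants in (9).

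**Corollary 4.2.** *Under the hypotheses of Theorem 4.1 and the scaling (9),*

$$G^2\le\mathcal O\left(\frac{LD_0+\sigma_l^2+\rho K\sigma_g^2}{\sqrt{sKT}}+\frac{\sigma_g^2}T\right).\tag{10}$$

**Remark 4.3** (Comparison with Theorem S4.1). The source claims

$$G^2\le\mathcal O\left(\frac{LD_0+\sigma_l^2}{\sqrt{sKT}}+\frac1T\Big(\frac{\sigma_l^2}{K^2}+K\sigma_l^2+\frac{\sigma_l^2}{sK}+\frac{\sigma_g^2}K\Big)+\Psi_l+\Psi_g\right),\tag{11}$$

where $\Psi_l=(\frac1T+\frac K{sT})\rho\omega\sigma_l^2$, $\Psi_g=(\frac KT+K)\rho\omega\sigma_g^2$ and $\omega=\frac1T+\frac1{sK^2T}+\frac1{\sqrt{sKT}}$. Its statement omits the square and the expectation on the left, but the last line of its proof has both.

The terms of (11) containing $\sigma_g^2$ sum to between $\Lambda\sigma_g^2/T$ and $4\Lambda\sigma_g^2/T$, where

$$\Lambda=\frac1K+\rho\Big(K+\sqrt{KT/s}\Big).$$

The corresponding terms of (10) sum to at most $(\Lambda+1)\sigma_g^2/T$. Hence **(10) implies (11) whenever $\Lambda$ is bounded away from zero**. We have $\Lambda\ge1$ if $s\le(1-1/K)m$, and also if $s<m$ and $T\ge s/(K\rho^2)$.

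Conversely, Proposition 5.2 shows that **(11) fails along every admissible family with $\Lambda\to0$**. One such family is $s=m-1=K^2$ and $T=C_\beta K^3$, with $C_\beta$ a large constant and $K\to\infty$. The error comes from a factor $\alpha$ lost when the source applies Jensen's inequality to its term $A_2$.

Table 1: Steps of the original convergence proof and their replacements.

| Task | Source, Appendix D | This paper |
|---|---|---|
| Server recursion | Lemmas D.5–D.8 | Identities (5)–(7) |
| Client sampling | Lemmas D.4 and D.11, on accumulated local gradients | Variance of a sample mean at $x_t$ |
| Momentum | Lemma D.9: unrolling, Jensen, exchange of sums | One triangle inequality, (14) |
| Drift | Lemma D.10: Young's inequality, recursion in $k$ | One triangle inequality, (15) |
| Descent | Lemma D.12: two inner products, cancellation between sampled and full sums | One use of Cauchy–Schwarz, (16) |

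## 5 Analysis of Two Examples

Both departures from the printed statements are forced. The proofs are in Appendix C.

**Proposition 5.1.** *Let $s=K=\eta=1$, $\beta=0.9$ and $\eta_l\lambda=\frac12$. There are linear losses, a horizon $T$ and a value $\mu>0$ for which (4) fails with $C=1$ on neighboring client sets.*

**Proposition 5.2.** *Let $K\ge2$, $\lambda,\mu\le1$ and $\eta_l=\frac\kappa{K\sqrt T}\le\frac1{16K}$. For any $m,s,\beta,\eta$, there is an instance satisfying Assumptions 3.1–3.3 with $L=1$, $\sigma_l=0$ and $\sigma_g>0$, such that*

$$D_0\le0\qquad\text{and}\qquad G^2\ge\frac{\sigma_g^2}{(8+800/\kappa^2)\,T}.$$

On this instance (11) would give $G^2\le\mathcal O(\Lambda\sigma_g^2/T)$, which is impossible as $\Lambda\to0$.

## 6 Conclusion

In the root-mean-square norm of the whole trajectory, the convergence of FedSAGD reduces to two linear inequalities and one quadratic inequality. This gives the original rate wherever it holds and a corrected rate elsewhere. The same server recursion gives a stability bound that is uniform in the number of rounds.

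## A Stability Upper Bound

*Proof of Theorem 3.5.* Take $\nu=\lambda+\mu$, so that $\bar d_t=\mu x_t+\bar g_t$. Let $X_t=x_t-x'_t$ and $\delta_t=\bar g_t-\bar g'_t$, both zero for $t<0$. Every stochastic gradient has second moment at most $Z^2+\sigma_l^2$, so $\mathbb E\|\delta_t\|\le2\Theta$.

Put $r=\frac{\beta+b}{1+\beta}$ and $c=\frac\beta{1+\beta}$. By (6), $u_{t+1}=ru_t+(r-c)\bar d_t$. Subtracting $r$ times the update of $x_t$ from the update of $x_{t+1}$ therefore eliminates $u$. Taking the difference of the two runs gives

$$X_{t+1}-(1+r-\Gamma)X_t+(r-c\Gamma)X_{t-1}=-(1-b)\gamma(\delta_t-c\delta_{t-1}).$$

The characteristic polynomial is $(w-r)(w-1+\Gamma)+(r-c)\Gamma$. Its roots $w_1,w_2$, ordered so that $|w_1|\ge|w_2|$, have product $r-c\Gamma\in[0,r]$. Real roots lie between $r$ and $1-\Gamma$, because $(r-c)\Gamma\ge0$. Non-real roots have equal modulus. Hence

$$|w_2|\le\sqrt r,\qquad|w_1|\le\max\{1-\Gamma,\sqrt r\}.$$

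We also have $1-\sqrt r\ge\frac{1-r}2=\frac{1-b}{2(1+\beta)}\ge\frac{1-b}4$.

The possibly complex vectors $W_t=X_t-w_1X_{t-1}$ satisfy $W_0=0$ and $W_{t+1}=w_2W_t-(1-b)\gamma(\delta_t-c\delta_{t-1})$. Thus

$$\mathbb E\|W_t\|\le\frac{2(1-b)\gamma(1+c)\Theta}{1-\sqrt r}\le4\gamma(1+2\beta)\Theta,\qquad\mathbb E\|X_T\|\le4\gamma(2+2\beta)\Theta\sum_{j<T}|w_1|^j.$$

Let $\Sigma=\frac{1-(1-\Gamma)^T}\Gamma\ge1$. If $\nu\gamma\le\frac14$, then $\Gamma=\mu\gamma(1-b)\le1-\sqrt r$. The last sum is then at most $\Sigma$, which gives $C=1$. In general the sum is at most $\frac4{1-\beta}\Sigma$, and $\nu\gamma=\frac{1-q^K}{1-b}\le\frac1{1-\beta}$, which gives $C=16/(1-\beta)^2$. The first inequality of (4) is Assumption 3.4. $\square$

## B Convergence of FedSAGD

*Proof of Theorem 4.1.* Take $\nu=\lambda$. For random vectors $y=(y^i_t)$, define the $L^2$ norm

$$\|y\|_T=\Big(\frac1{sT}\sum_{t<T}\mathbb E\sum_{i\in\mathcal S_t}\|y^i_t\|^2\Big)^{1/2}.$$

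A server sequence is regarded as constant in $i$, so $G=\|\nabla\hat f(x)\|_T$. Averaging over the active clients does not increase this norm. All norms below are finite, since the gradients are Lipschitz and the noise has finite variance.

**Decomposition.** With $e^i_{t,k}=\nabla\hat F_i(x^i_{t,k})-\nabla\hat F_i(x_t)$, we have

$$d^i_{t,k}=\nabla\hat f(x_t)+e^i_{t,k}+h^i_t+\xi^i_{t,k}.\tag{12}$$

So $\bar d_t=p_t+n_t$, where $p_t=\nabla\hat f(x_t)+\bar e_t$ and $n_t=\bar h_t+\bar\xi_t$.

Condition on the rounds before $t$. Then $\bar h_t$ is the mean of $s$ draws without replacement from vectors that sum to zero. If $V=\frac1m\sum_i\|h^i_t\|^2$, two distinct draws have expected inner product $-V/(m-1)$. Hence $\bar h_t$ has mean zero and second moment $\frac Vs(1-\frac{s-1}{m-1})=\rho V/s$. The $\xi^i_{t,k}$ are centered, and orthogonal to each other and to $\bar h_t$. Their weights in $\bar\xi_t$ sum to $1$ and are at most $1/(s\alpha)$. Thus $n_t$ has conditional mean zero, and $\|n\|_T\le\sigma$.

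Set $P=\|p\|_T$ and $R=\max_{k<K}\|e_{\cdot,k}\|_T$. Then

$$\|\bar d\|_T\le P+\sigma,\qquad\|p-\nabla\hat f(x)\|_T\le R,\qquad G\le P+R.\tag{13}$$

**Momentum.** Since $u_0=0$, the norm of $(u_t)$ is at most that of $(u_{t+1})$. So (6) gives $(1+\beta)\|u\|_T\le(\beta+b)\|u\|_T+b\|\bar d\|_T$, and hence

$$\|u\|_T\le\frac b{1-b}(P+\sigma).\tag{14}$$

**Drift.** We have $\|e^i_{t,k}\|\le L\|x^i_{t,k}-x_t\|$. Insert (12) into (5), whose weights are at most $1$ and sum to at most $\alpha$. Uniform sampling gives $\|h\|_T\le\sigma_g$, and by orthogonality the weighted sum of the $\xi$'s has norm at most $\sqrt\alpha\,\sigma_l$. The triangle inequality, followed by (8), (13) and (14), gives

$$R\le\epsilon\big(G+R+\tau+\|u\|_T\big)\le\tfrac1{16}(P+2R)+\epsilon\tau+\theta(P+\sigma)\le\tfrac14P+\tfrac18R+N.$$

Therefore

$$R\le\tfrac27P+\tfrac87N.\tag{15}$$

**Descent.** By smoothness and (7),

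$$\hat f(z_{t+1})\le\hat f(z_t)-\gamma\langle\nabla\hat f(z_t),p_t+n_t\rangle+\tfrac12L\gamma^2\|\bar d_t\|^2.$$

Take expectations and average over $t$. The inner product with $n_t$ vanishes, because $z_t$ is determined by the earlier rounds. Write $\nabla\hat f(z_t)=p_t-(p_t-\nabla\hat f(z_t))$ and apply Cauchy–Schwarz. With $D=D_0/(\gamma T)$, this gives

$$P^2\le D+P\,\|p-\nabla\hat f(z)\|_T+\tfrac12L\gamma(P+\sigma)^2.\tag{16}$$

**Combining the three bounds.** Since $\|x_t-z_t\|\le2\gamma\|u_t\|$, (13) and (14) give $\|p-\nabla\hat f(z)\|_T\le R+2\theta(P+\sigma)$. Substituting this, (15) and (8) into (16),

$$\begin{aligned}P^2&\le D+\big(\tfrac27+\tfrac13+\tfrac14\big)P^2+\big(\tfrac87N+2\theta\sigma+L\gamma\sigma\big)P+\tfrac12L\gamma\sigma^2\\&\le D+\tfrac78P^2+4NP+\tfrac12N^2.\end{aligned}$$

As $4NP\le\frac1{16}P^2+64N^2$, we obtain $P^2\le16D+1032N^2$. Finally, (13) and (15) give $G\le\frac97P+\frac87N$, so

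$$G^2\le3(P^2+N^2)\le48D+3100N^2.\qquad\square$$

*Proof of Corollary 4.2.* Under (9), $\epsilon\asymp T^{-1/2}$ and $L\gamma\asymp\sqrt{sK/T}$. Hence $1/(\gamma T)\asymp L/\sqrt{sKT}$ and $\theta^2\le\theta=\mathcal O(L\gamma)$. It follows that

$$N^2=\mathcal O(L\gamma\sigma^2+\epsilon^2\tau^2)=\mathcal O\Big(\frac{\sigma_l^2+\rho K\sigma_g^2}{\sqrt{sKT}}+\frac{\sigma_g^2}T+\frac{\sigma_l^2}{KT}\Big).$$

The condition $L\gamma\le\frac12$ forces $sK=\mathcal O(T)$, so the first term absorbs the last. $\square$

## C Proofs for the Examples

*Proof of Proposition 5.1.* Take $m=2$, $F_1(x)=x$ and $F_2(x)=-x$, with exact gradients. Then $Z=\sigma_g=1$ and $\Theta=2$. One run uses the client set $\{1\}$ in every round, and the other uses $\{2\}$.

First let $\mu=0$, so that $\lambda\gamma=5$. Then $\bar d_t=1$ and $\bar d'_t=-1$. By (6) the momenta are bounded, so (7) gives $|x_T-x'_T|/T\to2\gamma=10/\lambda$. Fix $T$ with $|x_T-x'_T|>9T/\lambda$. By continuity, this inequality persists for small $\mu>0$.

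The left side of (4) equals $|x_T-x'_T|$. With $C=1$, the right side is at most $T(2+2\beta)\Theta/\lambda=7.6\,T/\lambda$. $\square$

*Proof of Proposition 5.2.* Work on $\mathbb R$ with exact gradients and $\nu=\lambda$. Give a fraction $\varphi=\lfloor m/2\rfloor/m\in[\frac13,\frac12]$ of the clients $\hat F_i(x)=x^2/2$, and give the others $\hat F_i(x)=-x$. Both $\hat F_i$ and $F_i$ are $1$-smooth, and $\hat f'(x)=\varphi x-(1-\varphi)$.

When $v_t=0$, the two types of client move by $-\eta_l\tilde\alpha x_t$ and $\eta_l\alpha$ respectively, where $\tilde\alpha=\sum_{k<K}(q-\eta_l)^k$. Start at

$$x_0=\frac{(1-\varphi)\alpha}{\varphi\tilde\alpha},$$

where the mean displacement is zero. Each displacement is affine in $(x_t,v_t)$, and $\mathcal S_t$ is uniform and independent of the past. By induction, $\mathbb Ex_t=x_0$ and $\mathbb Ev_t=0$ for all $t$. Thus $\mathbb Ez_T=z_0$, and convexity of $\hat f$ gives $D_0\le0$.

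For $1\le k<K$ we have $q^k-(q-\eta_l)^k\ge k\eta_l(1-2\eta_l)^{k-1}\ge\frac78k\eta_l$. Summing and using $\tilde\alpha\le K$ gives $\alpha/\tilde\alpha-1\ge\frac7{16}(K-1)\eta_l\ge\frac15K\eta_l$. Since $\hat f'$ is affine, Jensen's inequality yields

$$G\ge\hat f'(x_0)=(1-\varphi)\Big(\frac\alpha{\tilde\alpha}-1\Big)\ge\frac\kappa{10\sqrt T}.$$

Finally, $|h^i_t|\le(1-\varphi)|x_t+1|\le2|1+\hat f'(x_t)|$, and $\mathbb E\hat f'(x_t)^2\le TG^2$ for each $t<T$. So Assumption 3.3 holds with

$$\sigma_g^2:=8(1+TG^2)\le(8+800/\kappa^2)\,TG^2.\qquad\square$$
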